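# On Threshold Circuits for Many Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the first–level gates of a depth–2 threshold circuit can be shared among several parity functions. Consider $k=2^{o(n)}$ parity functions on $n$ variables whose supports have size $\Omega(n)$ and pairwise distance $\Omega(n)$. We allow arbitrary real weights at the first level, and integer output weights bounded by a polynomial in $kn$. We prove that $(kn)^{1-o(1)}$ gates and $n(kn)^{1-o(1)}$ edges are necessary, so it is almost optimal to compute each function separately. Under the same condition on the weights, an explicit linear map over $GF(2)$ needs $\Omega(n^3/\log^5 n)$ edges, where $O(n^3)$ suffice. Some separation of the supports is required: there are $k$ parity functions at pairwise distance $\Omega(\log k)$ that need only $O(nk^{0.89})$ gates. The main tool is a packing argument that limits the number of parity functions to which one gate can contribute.

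## 1 Introduction

A common way to use a neural network for a class of tasks is to give the tasks one hidden layer and to train a separate output unit for each. The hope is that a hidden unit that is useful for one task will be useful for others, so that $k$ tasks cost much less than $k$ times one task. We examine this hope for threshold gates and parity functions.

The cost of one parity function is now well understood. A depth–2 circuit with $O(n)$ gates and $O(n^2)$ edges computes it. Paturi and Saks [11] used rational approximation to show that $\Omega(n/\log^2 n)$ gates and $\Omega(n^2/\log^2 n)$ edges are necessary when all weights are polynomially bounded. They also related the question to slicing the hypercube by hyperplanes. Recent work on slicing, by Xie [12] and by Wang and Zhang, removes the restriction on the weights. The best bounds obtained this way are $\Omega(n/\log n)$ gates and $\Omega(n^2/\log n)$ edges (see [13]).

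Much less is known about the dependence on $k$. Forster's theorem [3] shows that $k$ distinct parity functions need at least $\sqrt k-1$ first–level gates. If they are linearly independent over $GF(2)$, counting output patterns gives $k$. Neither argument multiplies the cost of one function by $k$. For inner product, exponential lower bounds are known when the output weights are small [4,10], but their exponents do not match the constructions [1]. For unrestricted weights, Kane and Williams [8] proved bounds of about $n^{3/2}$ gates and $n^{5/2}$ edges for Andreev's function.

We show that the bounds of Paturi and Saks can be multiplied by almost $k$ when the supports have size $\Omega(n)$ and pairwise distance $\Omega(n)$, and $k=2^{o(n)}$. The first–level weights may be arbitrary, but the output weights must be integers of magnitude $(kn)^{O(1)}$. The bound holds even if each function chooses its own thresholds for the first–level gates. It therefore applies to circuits with one output as well. For every constant $c>1$, we obtain an explicit function whose gate complexity, with polynomially bounded output weights, lies between $n^{c-o(1)}$ and $O(n^c)$.

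The proof rests on a notion of a gate being *tuned* to a parity function. Every parity function needs many tuned gates, while one gate can be tuned to few well separated parity functions. We first give a construction which shows that the separation cannot be dropped.

## 2 Threshold Circuits for Many Parities: Upper Bounds

Inputs are vectors $x\in\{-1,1\}^n$ with $n\ge2$, and $\mathbf E$ denotes expectation under the uniform distribution. The *parity function* with *support* $S\subseteq[n]$ is $\chi_S(x)=\prod_{i\in S}x_i$.

A *threshold gate* computes $\mathrm{sgn}(w\cdot x-b)\in\{-1,1\}$, where $w$ and $b$ are real and the argument is never zero. Its *fan–in* is the number of nonzero coordinates of $w$. Our circuits are layered and have depth 2. An edge from an input to an output is replaced by a first–level gate of fan–in one.

We say that vectors $w_1,\dots,w_m\in\mathbf R^n$ *realize* a function $f:\{-1,1\}^n\to\{-1,1\}$ with *output weight* $U$ if there are thresholds $b_j$ and integers $c_0,\dots,c_m$ with $\sum_j|c_j|\le U$ such that

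$$f(x)\Big(c_0+\sum_{j=1}^m c_j\,\mathrm{sgn}(w_j\cdot x-b_j)\Big)\ge1\qquad\text{for all }x. \tag{1}$$

The first–level vectors of a circuit with integer output weights realize each of its outputs. In a circuit the thresholds $b_j$ are the same for all outputs. Our constructions have this property, but our lower bounds do not assume it.

A family of sets is *$(\Delta,t)$–separated* if, whenever we choose between 1 and $t$ distinct members, their symmetric difference has at least $\Delta$ elements. Thus $(\Delta,2)$–separated means that all sizes and all pairwise distances are at least $\Delta$.

We write $[A]$ for the indicator of a condition $A$. If $\mu$ is an integer–valued affine function, then

$$2[\mu=0]=\mathrm{sgn}(2\mu+1)-\mathrm{sgn}(2\mu-1). \tag{2}$$

Let $|x_S|$ be the number of coordinates in $S$ that equal $-1$. Since $\chi_S=\sum_l(-1)^l[\,|x_S|=l\,]$, any $k$ parity functions can be computed with $O(kn)$ gates and $O(kn^2)$ edges.

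For some families one can do better. We multiply small sign representations, as Amano [1] does for inner product, and use the fact that a conjunction of linear equations is again a linear equation on the cube (see [6]).

On two variables, let

$$e_1=[y_1=1],\qquad e_2=[y_2=1],\qquad e_3=[y_1=y_2].$$

Each $e_i$ equals 1 at the point $(1,1)$ and at exactly one other point $p_i$, and the $p_i$ are distinct. Each of the four parity functions $\chi$ on these variables, including the constant 1, is positive at $(1,1)$ and at some $p_i$. Give $e_i$ the coefficient 3 if $\chi(p_i)=1$, and $-1$ otherwise. The resulting sum has the sign of $\chi$ at all four points.

Now let $y$ consist of $r$ pairs of variables, and multiply these sums. Each of the $4^r$ parity functions of $y$ is the sign of a nowhere zero integer combination of the same $3^r$ products. The coefficients have total magnitude at most $9^r$.

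Each product says that $r$ affine functions $\varphi_1,\dots,\varphi_r$ with values in $\{0,\pm1\}$ all vanish. It therefore equals $[\lambda(y)=0]$, where $\lambda=\sum_i3^i\varphi_i$. If $z$ consists of $s$ further variables, then

$$[\lambda(y)=0]\prod_{i=1}^s z_i=\sum_{l=0}^s(-1)^l\,[(s+1)\lambda(y)+|z|-l=0].$$

By (2), the same $2(s+1)3^r$ first–level gates serve all the functions $\chi_T(y)\prod_i z_i$.

For large $r$, the Gilbert–Varshamov bound gives a code of length $2r$ and distance at least $r/50$ that contains zero and has at least $2^{1.83r}$ words. Let $T$ range over the supports of $k=\lceil2^{1.8r}\rceil$ nonzero words. Then $3^r\le k^{0.89}$, and we have:

**Theorem 1** *Let $s\ge0$, let $r$ be sufficiently large, and put $n=s+2r$ and $k=\lceil2^{1.8r}\rceil$. There is a $(\frac1{100}\log_2k,\,2)$–separated family of $k$ subsets of $[n]$, each of size at least $s$, whose parity functions are computed by a depth–2 circuit with at most $2(s+1)k^{0.89}$ first–level gates. All its weights are integers of magnitude $(kn)^{O(1)}$.*

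## 3 Threshold Circuits for Many Parities: Lower Bounds

We now show that such savings disappear when the separation is larger. Throughout this section we fix a bound $U\ge n$ on the output weight, and put

$$\varepsilon=U^{-10},\qquad \Lambda=2\ln(1/\varepsilon)=20\ln U,\qquad W=2^{2n^2}.$$

### 3.1 Properties of a First–Level Gate

We begin with a standard normalization.

**Fact 1** *Every $w\in\mathbf R^n$ can be replaced by an integer vector $w'$ with the same nonzero coordinates and with $|w_i'|\le W$, so that every gate $\mathrm{sgn}(w\cdot x-b)$ equals some gate $\mathrm{sgn}(w'\cdot x-b')$ with $1\le|w'\cdot x-b'|\le W$ on the cube.*

**Proof:** For $u\in\{0,\pm1\}^n$, require $u\cdot w'=0$ if $u\cdot w=0$, and $u\cdot w'\ge1$ if $u\cdot w>0$. A multiple of $w$ satisfies this system. By Cramer's rule, the system has an integer solution with entries of magnitude at most $n!$. Let $w'$ be twice that solution. Then $w'\cdot x$ is always even, and it orders the cube exactly as $w\cdot x$ does, including ties. We can take $b'$ odd with $|b'|\le2n\cdot n!+1$. ∎

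From now on all first–level vectors have this form. Fix one such vector $w$. For $S\subseteq[n]$ and real $\theta$, define $d_S(\theta)\ge0$ by

$$d_S(\theta)^2=\sum_{i\in S}\cos^2(\theta w_i)+\sum_{i\notin S}\sin^2(\theta w_i).$$

This vanishes exactly when $e^{\mathrm i\theta w\cdot x}$ is a constant multiple of $\chi_S(x)$.

The number $d_S(\theta)$ is the Euclidean length of the vector with coordinates $|\sin(\theta w_i-\frac\pi2[i\in S])|$. The function $|\sin|$ is even, subadditive, and has period $\pi$. Hence

$$d_{S\triangle T}(\theta\pm\theta')\le d_S(\theta)+d_T(\theta'). \tag{3}$$

Taking $\theta'=\theta$ with the minus sign gives

$$\sqrt{|S\triangle T|}\le d_S(\theta)+d_T(\theta). \tag{4}$$

For a parameter $R>0$, let $E_S=\{\theta\ge0: d_S(\theta)^2\le R\}$. We say that $w$ is *$R$–tuned* to $S$ if, for some $\Theta>0$, the set $E_S\cap[0,\Theta]$ has Lebesgue measure at least $\varepsilon\Theta$. This notion does not involve the threshold of the gate.

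The next lemma is proved by adding the sets $E_S$ to one another. The use of sumsets of such level sets goes back to Halász's work on concentration functions [5].

**Lemma 1** *Let $\mathcal S$ be a family of subsets of $[n]$.*

*(a) If $\mathcal S$ is $(\Delta,t)$–separated with $t=\lceil20\log_2U\rceil$, and $R=\Delta/(9t^2)$, then $w$ is $R$–tuned to fewer than $t$ members of $\mathcal S$.*

*(b) If $\mathcal S$ is $(\Delta,2)$–separated, $q\ge1$ is an integer, and $R=\Delta/4^{q+2}$, then $w$ is $R$–tuned to at most $2U^{10/q}$ members of $\mathcal S$.*

**Proof:** Put $\rho=\sqrt R$. Suppose $w$ is tuned to $S_1,\dots,S_K$, and choose a witness $\Theta_a$ for each $S_a$. Number the sets so that $\Theta=\Theta_1$ is the largest witness. Then $X_0=E_{S_1}\cap[0,\Theta]$ has measure at least $\varepsilon\Theta$, and we can choose a point $\theta_a\in E_{S_a}\cap[0,\Theta]$ for every $a$.

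(a) Suppose that $K\ge t$. For $I\subseteq[t]$, consider the translate $X_0+\sum_{a\in I}\theta_a$, which lies in $[0,(t+1)\Theta]$. Let $T_I=S_1\triangle(\triangle_{a\in I}S_a)$. By (3), every point $\theta$ of this translate satisfies

$$d_{T_I}(\theta)\le(t+1)\rho<\sqrt\Delta/2.$$

For $I\ne I'$ we have $|T_I\triangle T_{I'}|\ge\Delta$, so (4) shows that the $2^t$ translates are disjoint. Hence $2^t\varepsilon\le t+1$. This is impossible, since $\varepsilon\ge2^{-t/2}$ and $t\ge20$.

(b) For $0\le p<q$, define

$$X_{p+1}=\bigcup_{a=1}^K\{\theta_a+2\theta:\theta\in X_p\}.$$

By induction, $X_p\subseteq[0,(2^{p+1}-1)\Theta]$. We claim also that each $\theta\in X_p$ satisfies $d_S(\theta)\le(2^{p+1}-1)\rho$ for some $S$. This holds for $p=0$. If it holds for $\theta\in X_p$, then (3) gives $d_\emptyset(2\theta)\le2(2^{p+1}-1)\rho$. A second application of (3) gives

$$d_{S_a}(\theta_a+2\theta)\le(2^{p+2}-1)\rho,$$

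which proves the claim.

For $p<q$ the last bound is less than $\sqrt\Delta/2$. By (4), the $K$ sets forming $X_{p+1}$ are disjoint. Each step therefore multiplies the measure by $2K$, and

$$(2K)^q\,\varepsilon\Theta\le2^{q+1}\Theta.$$

Thus $K\le(2/\varepsilon)^{1/q}\le2U^{10/q}$. ∎

### 3.2 Nonnegative Polynomials and Parity

A *density* is a function $\psi\ge0$ on the cube with $\mathbf E\psi=1$. Its degree is the degree of its multilinear expansion $\sum_T\hat\psi(T)\chi_T$. Under a density of low degree, frequencies outside $E_S$ have little correlation with $\chi_S$.

**Lemma 2** *Let $R\ge40\ln U$, and let $\psi$ be a density of degree $D\le R/(12\ln U)$. If $d_S(\theta)^2>R$, then*

$$\big|\mathbf E[\psi\chi_Se^{\mathrm i\theta w\cdot x}]\big|\le\varepsilon.$$

**Proof:** For every set $A$, independence of the coordinates gives

$$\big|\mathbf E[\chi_Ae^{\mathrm i\theta w\cdot x}]\big|^2=\prod_{i\in A}\sin^2(\theta w_i)\prod_{i\notin A}\cos^2(\theta w_i)\le e^{-d_A(\theta)^2}.$$

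If $|T|\le D$, then $d_{S\triangle T}(\theta)^2\ge R-D$. There are at most $(n+1)^D\le U^{2D}$ such sets $T$, and $|\hat\psi(T)|\le1$ for each. The quantity in the lemma is therefore at most

$$U^{2D}e^{-(R-D)/2}\le e^{3D\ln U-R/2}\le e^{-R/4}\le\varepsilon.\qquad∎$$

Next we construct a density of low degree that stays away from a few given hyperplanes. It plays the part that the common denominator of the rational approximations plays in [11,2]. Its degree does not depend on the sizes of the weights.

**Lemma 3** *Let $\ell_1,\dots,\ell_M$ be affine functions. Suppose that $\ell_j$ has at least $N$ variables whose coefficients have magnitude at least $g_j>0$. If $200M\Lambda\le N$, there is a density $\psi$ of degree at most $20M\Lambda$ such that, for every $j$,*

$$\mathbf E\big[\psi\cdot[\,|\ell_j|<\Lambda g_j\,]\big]\le\varepsilon.$$

**Proof:** If $M=0$, take $\psi=1$. Otherwise, scale each $\ell_j$ so that $g_j=1$, and put $\beta=\lceil\Lambda\rceil$. Let $v(x)$ be the tensor product of the following vectors in $\mathbf R^2$:

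- $\big(1,(\ell_j(x)/2\Lambda)^\beta\big)$, for each $j$;
- $\big(1,\ell_j(x)-\nu\big)$, for each $j$ and each integer $\nu$ with $|\nu|\le4\Lambda+1$.

Every coordinate of $v$ is a polynomial of degree at most $M(\beta+8\Lambda+3)\le10M\Lambda$. Let $P(x)=\|v(x)\|^2$, and let $x^i$ denote $x$ with coordinate $i$ negated. Parseval's identity, applied to each coordinate of $v$, gives

$$\sum_{i=1}^n\mathbf E\|v(x)-v(x^i)\|^2=4\sum_T|T|\,\|\hat v(T)\|^2\le40M\Lambda\,\mathbf EP. \tag{5}$$

Let $B$ be the set of points $x$ at which $|\ell_j(x)|\le4\Lambda$ for some $j$. Fix such an $x$ and $j$, and choose $\nu$ so that $u=\ell_j(x)-\nu$ has $|u|\le1/2$. For at least $N$ indices $i$, the value $u'=\ell_j(x^i)-\nu$ satisfies $|u-u'|\ge2$, and hence $1+u'^2\le2(u-u')^2$. The squared sine of the angle between $(1,u)$ and $(1,u')$ is then

$$\frac{(u-u')^2}{(1+u^2)(1+u'^2)}\ge\frac25.$$

Cosines multiply under tensor products, so the same bound holds for the angle between $v(x)$ and $v(x^i)$. Thus $\|v(x)-v(x^i)\|^2\ge\frac25P(x)$ for these indices. By (5),

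$$\mathbf E\big[P\cdot[x\in B]\big]\le\frac{100M\Lambda}{N}\,\mathbf EP\le\frac12\mathbf EP.$$

Now put

$$Q=P\prod_{j=1}^M\frac{(\ell_j/2\Lambda)^{2\beta}}{1+(\ell_j/2\Lambda)^{2\beta}}.$$

The denominators are among the factors of $P$, so $Q$ is a nonnegative polynomial of degree at most $20M\Lambda$. Note that $4^{-\beta}\le\varepsilon^2$ and $M\le n\le U$. Outside $B$ we have $Q\ge(1-M4^{-\beta})P\ge P/2$, and so $\mathbf EQ\ge\mathbf EP/4$. Where $|\ell_j|<\Lambda$, we have $Q\le4^{-\beta}P$. Hence $\psi=Q/\mathbf EQ$ gives this region mass at most $4\varepsilon^2\le\varepsilon$. ∎

### 3.3 Fourier Approximation and Threshold Gates

To pass from exponentials to gates, we use a standard smoothing of the sign function.

**Fact 2** *For $1\le r\le\Lambda W$, there is a function*

$$H_r(u)=\int_{\varepsilon/W}^{\Lambda/r}\kappa(\theta)\sin(\theta u)\,d\theta,\qquad 0\le\kappa(\theta)\le1/\theta,$$

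*such that $|H_r(u)-\mathrm{sgn}(u)|$ is at most $3\varepsilon$ for $r\le|u|\le W$, and at most 2 for $0<|u|\le W$.*

**Proof:** Let $\sigma=r/\sqrt\Lambda$ and $\kappa(\theta)=\frac{2}{\pi\theta}e^{-\sigma^2\theta^2/2}$. The integral over $(0,\infty)$ equals $\mathrm{erf}(u/(\sigma\sqrt2))$. This is within $e^{-u^2/(2\sigma^2)}$ of $\mathrm{sgn}(u)$, an error that is always at most 1 and is at most $\varepsilon$ when $|u|\ge r$.

The range $\theta<\varepsilon/W$ contributes at most $\varepsilon$, because $|\sin(\theta u)|\le\theta W$. The range $\theta>\Lambda/r$ contributes at most

$$\int_{\sqrt\Lambda}^\infty e^{-z^2/2}\,\frac{dz}{z}\le e^{-\Lambda/2}=\varepsilon.\qquad∎$$

We can now show that a parity function needs many tuned gates, however many other gates are present. The last step is the discriminator argument of Hajnal and others [4]. Krause and Pudlák [9] used exponential sums in a related way for modular gates.

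**Lemma 4** *Suppose $w_1,\dots,w_m$ realize $\chi_S$ with output weight $U$, and let $40\ln U\le R\le|S|/8$. Then more than $R/(5000\ln^2U)$ of these vectors are $R$–tuned to $S$. Each tuned vector has at least $|S|/2$ nonzero coordinates.*

**Proof:** Let $\ell_j=w_j\cdot x-b_j$ be the affine functions in (1), normalized by fact 1. Let $g_j$ be a median of the numbers $|w_{ji}|$, $i\in S$, chosen from among these numbers. For the vector $w_j$ and any $\theta\ge0$,

$$\theta g_j\le1\quad\Longrightarrow\quad d_S(\theta)^2\ge\frac{|S|}2\cos^2 1>\frac{|S|}8\ge R. \tag{6}$$

If $g_j=0$, the set $E_S$ of $w_j$ is therefore empty. So every tuned vector has $g_j\ge1$, which proves the second assertion.

Let $M$ be the number of tuned vectors, and suppose that $M\le R/(5000\ln^2U)$. Then

$$200M\Lambda\le|S|/2\qquad\text{and}\qquad 20M\Lambda\le R/(12\ln U).$$

Apply lemma 3 to the functions $\ell_j$ of the tuned vectors, with $N=|S|/2$. The resulting density $\psi$ satisfies the hypothesis of lemma 2. Its degree is less than $|S|$, so $\mathbf E[\psi\chi_S]=0$.

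Put $r_j=\Lambda g_j$ if $w_j$ is tuned, and $r_j=1$ otherwise. In both cases $\psi$ gives mass at most $\varepsilon$ to the region $|\ell_j|<r_j$. In the first case this is lemma 3, and in the second the region is empty. By fact 2,

$$\big|\mathbf E[\psi\chi_S\,\mathrm{sgn}(\ell_j)]\big|\le5\varepsilon+\int_{\varepsilon/W}^{\Lambda/r_j}\big|\mathbf E[\psi\chi_Se^{\mathrm i\theta w_j\cdot x}]\big|\,\frac{d\theta}{\theta}. \tag{7}$$

Cover the range of integration by at most $\lceil\log_2(\Lambda W/\varepsilon)\rceil\le9U^2$ intervals of the form $[\Theta/2,\Theta]$. By lemma 2, the frequencies outside $E_S$ contribute at most $\varepsilon$ in each interval. For the frequencies in $E_S$ there are two cases.

- If $w_j$ is tuned, the integral ends at $1/g_j$. By (6), its range contains no point of $E_S$.
- If $w_j$ is not tuned, $E_S$ meets each interval in measure less than $\varepsilon\Theta$. The integrand there is at most $2/\Theta$, so the contribution is at most $2\varepsilon$.

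The right side of (7) is thus at most $(5+27U^2)\varepsilon\le29U^{-8}$ for every $j$. Multiplying (1) by $\psi$ and taking expectations gives $1\le29U^{-7}$. This is false for $U\ge2$. ∎

Lemmas 1 and 4 together give our main result. Let $\mathcal S$ be a family of $k$ subsets of $[n]$. Suppose that the real vectors $w_1,\dots,w_m$ realize $\chi_S$ with output weight $U\ge n$ for every $S\in\mathcal S$. Let $m'$ be the number of these vectors that have at least $\Delta/2$ nonzero coordinates. A circuit with this first level has at least $m'$ gates and at least $m'\Delta/2$ edges.

**Theorem 2** *(a) If $\mathcal S$ is $(\Delta,t)$–separated, where $t=\lceil20\log_2U\rceil$ and $\Delta\ge360\,t^2\ln U$, then*

$$m'=\Omega\!\left(\frac{k\Delta}{\log^5U}\right).$$

*(b) If $\mathcal S$ is $(\Delta,2)$–separated, and $q\ge1$ is an integer with $\Delta\ge640\cdot4^q\ln U$, then*

$$m'\ge\frac{k}{2U^{10/q}}\cdot\max\left\{1,\ \frac{\Delta}{80000\cdot4^q\ln^2U}\right\}.$$

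**Proof:** Choose $R$ as in the corresponding part of lemma 1. The hypotheses give $40\ln U\le R\le\Delta/8$. Count the pairs $(j,S)$ such that $w_j$ is $R$–tuned to $S$.

By lemma 4, there are at least $k\max\{1,R/(5000\ln^2U)\}$ such pairs, and they involve only vectors counted by $m'$. By lemma 1, there are at most $m't$ pairs in case (a), and at most $2m'U^{10/q}$ in case (b). Comparing these counts proves both parts. ∎

In the corollaries, it suffices to bound each output weight by $(kn)^{O(1)}$. After constant gates are deleted, a circuit with more than $kn^2$ first–level gates already satisfies the stated bounds. For any other circuit we can take $U=(kn)^{O(1)}$.

**Corollary 1** *Consider depth–2 circuits that compute $k$ parity functions on $n$ variables, with arbitrary first–level weights and integer output weights of magnitude $(kn)^{O(1)}$.*

*(a) If the supports are the $k=\Theta(n)$ rows of a generator matrix of a binary linear code of length $n$ and distance $\Omega(n)$, the circuit has $\Omega(n^2/\log^5n)$ gates and $\Omega(n^3/\log^5n)$ edges.*

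*(b) If the supports are $(\Omega(n),2)$–separated and $k=2^{o(n)}$, the circuit has at least $(kn)^{1-o(1)}$ first–level gates and $n(kn)^{1-o(1)}$ edges.*

*(c) If $k\ge n$ and the supports are $(\omega(\log k),2)$–separated, the circuit has at least $k^{1-o(1)}$ first–level gates.*

**Proof:** In (a), every nonempty sum of rows has weight $\Omega(n)$, so theorem 2(a) applies. In (b) and (c), the ratio $\Delta/\ln U$ tends to infinity. Apply theorem 2(b) with $q$ tending to infinity sufficiently slowly. ∎

Justesen's codes [7] make part (a) explicit. The construction that computes each function separately matches parts (a) and (b) up to the stated losses. Theorem 1 with $s=0$ shows that part (c) fails at separation $\frac1{100}\log_2k$.

**A Single Output:** Let $1\le r=o(n)$, and take an explicit binary linear code of dimension $r$, length $n$ and distance $\Omega(n)$. Let $S(y)$ be the support of the codeword with message $y$, and define

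$$F_r(x,y)=\chi_{S(y)}(x).$$

**Corollary 2** *The function $F_r$ has a depth–2 circuit with $O(2^rn)$ gates and output weights $\pm1$. Every depth–2 circuit for $F_r$ with arbitrary first–level weights and integer output weights of magnitude $(2^rn)^{O(1)}$ has at least $(2^rn)^{1-o(1)}$ gates.*

**Proof:** The Hamming distance from $y$ to a fixed message $a$ is affine in $y$, and

$$F_r(x,y)=\sum_a\sum_{l=0}^n(-1)^l\,\big[(n+1)\,\mathrm{dist}(y,a)+|x_{S(a)}|-l=0\big].$$

The upper bound follows from (2).

For the lower bound, fixing $y$ changes only the thresholds of the first–level gates. Their weight vectors on $x$ therefore realize all $2^r-1$ functions $\chi_{S(y)}$ with nonzero message $y$. These supports are $(\Omega(n),2)$–separated, and we apply theorem 2(b) as in corollary 1(b). ∎

Taking $r=\lceil(c-1)\log_2n\rceil$ gives the functions of complexity between $n^{c-o(1)}$ and $O(n^c)$ mentioned in the introduction.

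**Remark:** Our proof needs the bound on the output weights. Removing it from corollary 2 would give superpolynomial lower bounds for unrestricted depth–2 threshold circuits computing a function in P, which to our knowledge is open. Also, theorem 2 charges each function for the separation $\Delta$, which may be much smaller than its support. This leaves a natural case undecided.

**Problem 1** *With polynomially bounded output weights, do the $n$ prefix parities $x_1,\ x_1x_2,\ \dots,\ x_1x_2\cdots x_n$ require $n^{2-o(1)}$ gates in depth 2?*
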